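# From Kernel to Feature Learners, One Head at a Time: Context-length Limits of One-layer Attention on Single-index Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Xu and Zdeborová compared two linear-attention models for in-context learning of single-index targets on the sphere in dimension $d$. Their kernel learner needs order $d^k$ demonstrations for the $k$-th Hermite component, while their feature learner, which has a nonlinear readout, reaches every component with order $d$. We ask how far learned embeddings and softmax can improve these rates. We prove a lower bound, as $d\to\infty$, for one softmax layer with a fixed number $H$ of heads and a linear readout. It places no restriction on embeddings, weights or precision. Under a nondegeneracy condition on the teacher, explicit constructions match it in two regimes. At context length $L\sim\alpha d$, the optimal error is the feature learner's Hermite series, with optimally transformed labels, cut off after exactly $H$ terms. For $d^j\ll L\ll d^{j+1}$, exactly the first $jH$ degrees are learned. The exponent $k$ therefore becomes $\lceil k/H\rceil$. Under the same condition, we also obtain the exact optimal error at every integer scale $L\sim\alpha d^s$ for a fixed-degree polynomial readout of a fixed number $n\ge s$ of linear-attention outputs.

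## 1 Introduction

In in-context learning (ICL), a model with frozen weights predicts the label of a query from demonstrations in its prompt. Single-index targets are a standard test of how attention handles nonlinear tasks. Oko et al. [1] showed that a trained embedding followed by linear attention can exploit a low-dimensional family of such tasks. Nishikawa et al. [2] showed that a softmax Transformer can extract the task direction at inference time. Letey et al. [3] found that linear attention on raw inputs sees only the first Hermite component.

Our starting point is the work of Gu, Xu and Zdeborová [4]. Let $c_k$ be the Hermite coefficients of the teacher. Their kernel learner applies linear attention to spherical harmonics. With unlimited pretraining, enough harmonics and $L=\alpha d^s$ demonstrations, its limiting error is
$$\frac{c_s^2}{1+s!\,\alpha c_s^2}+\sum_{k>s}c_k^2. \tag{1}$$
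Their feature learner applies a nonlinear readout after attention. At $L=\alpha d$, its limiting error is
$$1-\sum_{k\ge1}c_k^2\Big(\frac{\alpha c_1^2}{1+\alpha c_1^2}\Big)^k. \tag{2}$$
They ask whether this gap survives learned embeddings, jointly trained readouts and softmax attention.

Softmax is the delicate case, because its normalization acts after the demonstrations have been summed. Work on Boolean functions treats the normalization by clearing denominators, which turns $H$ heads into a rational function of degree $O(H)$ [5, 6]. Conversely, Hsu and Xu [7] use $H$ heads to realize a degree-$H$ polynomial of the Hamming weight, up to a positive factor. We borrow both ideas. Those works concern the sign of the output, for which a positive denominator is irrelevant. For squared error it matters: $1/(1+g^2)$ has infinitely many Hermite components. We must also allow hard attention and large cancellations between heads.

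We make three contributions. Throughout, $H$ is fixed and $d\to\infty$. The matching constructions assume that the label carries information about each of the first few Hermite polynomials of the index, which is condition (4) below.

- **A lower bound for arbitrary embeddings.** We bound the error of every ratio of a degree-$H$ polynomial, in a fixed number of features per token, to a product of $H$ positive sums. This covers $H$ softmax heads with a linear readout, and linear attention with a polynomial readout.
- **An exact interpolation between the two learners.** At $L\sim\alpha d$, each softmax head adds one term of (2), with $c_1^2$ in the ratio replaced by an optimal constant $\lambda_1\ge c_1^2$. A polynomial teacher of degree $k$ can be learned with vanishing error if and only if $L\gg d^{\lceil k/H\rceil}$.
- **Optimal constants.** With one head, the only possible improvement of (1) comes from transforming the labels. For polynomial readouts of fixed degree, we determine the optimal error at every integer scale.

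## 2 Settings

### 2.1 Task

We use the population setting of [4]. The task $a$ and the inputs $x_0,\dots,x_L$ are independent and uniform on $\mathbb S^{d-1}(\sqrt d)$. Put
$$g_\ell=a^\top x_\ell/\sqrt d,\qquad y_\ell=\sigma_\star(g_\ell),\qquad z_\ell=(x_\ell,y_\ell).$$
A learner maps $(x_0,z_1,\dots,z_L)$ to a prediction $\widehat y$, and its error is $\mathcal E=\mathbb E(\widehat y-y_0)^2$. This is the generalization error on a fresh task. Our lower bounds hold for every parameter value, hence for every pretraining procedure.

Let $G\sim\mathcal N(0,1)$, and let $\mathrm{He}_k$ be the orthonormal Hermite polynomials. The teacher is a fixed measurable function of at most polynomial growth, with $\mathbb E\sigma_\star(G)=0$ and $\mathbb E\sigma_\star(G)^2=1$. Define
$$c_k=\mathbb E[\sigma_\star(G)\mathrm{He}_k(G)],\qquad \lambda_k=\mathbb E\big[\mathbb E[\mathrm{He}_k(G)\mid\sigma_\star(G)]^2\big]. \tag{3}$$
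The numbers $\lambda_k$ underlie the generative exponent of Damian et al. [8]. They satisfy $c_k^2\le\lambda_k\le1$.

We call the teacher *nondegenerate up to degree $j$* if
$$\lambda_1,\dots,\lambda_j>0. \tag{4}$$
This holds if $c_1,\dots,c_j\ne0$. It holds for all $j$ if the label determines $G$ with positive probability, as for ReLU or a sigmoid.

### 2.2 Softmax learner

A *softmax learner with $H$ heads* predicts
$$\widehat y=\sum_{h=1}^H\frac{\sum_{\ell=0}^Le^{S_{h\ell}}v_{h\ell}}{\sum_{\ell=0}^Le^{S_{h\ell}}}. \tag{5}$$
For $\ell\ge1$, the score $S_{h\ell}$ and the value $v_{h\ell}$ are arbitrary real measurable functions of $(x_0,z_\ell)$. For the query token $\ell=0$, they are functions of $x_0$.

This includes tokenwise embeddings of any dimension, positional encodings and residual connections. A linear readout is absorbed into the values. We write $\mathcal E_H^{\rm soft}$ for the infimum of $\mathcal E$ over (5).

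### 2.3 Polynomial feature learner

A *feature learner of degree $H$ with $n$ outputs* predicts
$$\widehat y=q\Big(\sum_{\ell=1}^L\varphi_\ell(x_0,z_\ell)\Big). \tag{6}$$
Here each $\varphi_\ell$ is a measurable map into $\mathbb R^n$, and $q$ is a polynomial of degree at most $H$. The kernel learner of [4] is a case of $H=n=1$, whatever its embedding dimension.

### 2.4 Learners of order $H$

A learner has *order $H$ with $n$ features* if, for each value of $x_0$, it has the form
$$\widehat y=\frac{N(\varphi_1(z_1),\dots,\varphi_L(z_L))}{B_1\cdots B_H},\qquad B_h=w_{h0}+\sum_{\ell=1}^Lw_{h\ell}(z_\ell). \tag{7}$$
Here $\varphi_\ell$ takes values in $\mathbb R^n$, $w_{h0}\ge0$, $w_{h\ell}>0$, and $N$ is a polynomial of total degree at most $H$ in $nL$ variables. All of these may depend on $x_0$.

Clearing denominators puts (5) in this form with $n=2H$. Constant weights give (6).

## 3 Main results

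The errors are governed by a finite-dimensional least-squares problem. Let $Z\sim\mathcal N(0,1)$ be independent of $G$. For $\gamma\ge0$, let $\mathcal S_{H,s}(\gamma)$ be the space of polynomials of degree at most $H$ in the $s$ variables
$$G,\ G^2,\ \dots,\ G^{s-1},\ \sqrt\gamma\,G^s+Z.$$
Define
$$\Psi_{H,s}(\gamma)=\min_{f\in\mathcal S_{H,s}(\gamma)}\mathbb E(\sigma_\star(G)-f)^2. \tag{8}$$

**Theorem 1 (lower bound).** *Fix integers $H,n,s\ge1$ and $\alpha\in[0,\infty)$. Let $d,L\to\infty$ with $\limsup L/d^s\le\alpha$. Every sequence of learners of order $H$ with $n$ features satisfies*
$$\liminf\mathcal E\ge\Psi_{H,s}(\alpha\lambda_s).$$

**Theorem 2 (constructions).** *Fix integers $H,s,j\ge1$, and let $d\to\infty$.*

*(a) Suppose that $L/d^s\to\alpha\in(0,\infty)$ and the teacher is nondegenerate up to degree $s$. There are feature learners of degree $H$ with $s$ outputs whose error tends to $\Psi_{H,s}(\alpha\lambda_s)$. If $s=1$ or $H=1$, softmax learners with $H$ heads reach the same limit.*

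*(b) Suppose that $L/d^j\to\infty$ and the teacher is nondegenerate up to degree $j$. Then $\limsup\mathcal E_H^{\rm soft}\le\sum_{k>jH}c_k^2$.*

*The softmax constructions use dot-product scores of finite-dimensional embeddings, and values that do not depend on $x_0$.*

The proofs are in Appendices B and C. Together the theorems give the following laws.

**Corollary 3 (optimal softmax error).** *Fix $H$, and let $d,L\to\infty$.*

*(i) If $L/d\to\alpha\in(0,\infty)$ and $\lambda_1>0$, then*
$$\boxed{\ \mathcal E_H^{\rm soft}\longrightarrow1-\sum_{k=1}^Hc_k^2r^k,\qquad r=\frac{\alpha\lambda_1}{1+\alpha\lambda_1}.\ } \tag{9}$$

*(ii) If $d^j\ll L\ll d^{j+1}$ and the teacher is nondegenerate up to degree $j$, then*
$$\boxed{\ \mathcal E_H^{\rm soft}\longrightarrow\sum_{k>jH}c_k^2.\ } \tag{10}$$

*(iii) If $L/d^s\to\alpha\in(0,\infty)$ and the teacher is nondegenerate up to degree $s$, then*
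$$\mathcal E_1^{\rm soft}\longrightarrow\frac{c_s^2}{1+s!\,\alpha\lambda_s}+\sum_{k>s}c_k^2. \tag{11}$$

*(iv) Let the teacher be a polynomial of degree $k$, nondegenerate up to degree $\lceil k/H\rceil$. Then $\mathcal E_H^{\rm soft}\to0$ if and only if $L/d^{\lceil k/H\rceil}\to\infty$.*

Comparing (11) with (1) shows that the kernel learner is close to the best single-head model. No embedding or score function changes its exponents. The whole gain is the replacement of $c_s^2$ by $\lambda_s$ in the denominator.

Additional heads do change the exponents. For a polynomial teacher of degree at most $H$ with $c_1\neq0$, the error (9) is no larger than (2), so the gap of [4] closes. For a teacher that is not almost everywhere a polynomial, a gap persists. By Theorem 1 with $\alpha=0$, no fixed number of heads then reaches vanishing error at any polynomial context length. The feature learner of [4] does so once $L\gg d$, provided $c_1\ne0$.

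The lower bound comes from positivity. A signed average over demonstrations can depend strongly on the task, because its task-independent part can cancel. The mean of a nonnegative function hardly depends on the task, unless it is carried by events too rare to occur in the prompt. After a bounded number of heavily weighted demonstrations are revealed, every denominator is nearly constant. The learner is then close to a polynomial of degree $H$, however large the cancellations in its numerator.

## 4 Examples

**The quadratic teacher of [4].** Here $c_1^2=3/4$ and $c_2^2=1/4$. At $L\sim\alpha d$, the optimal error is $1-\frac34r$ with one head and $1-\frac34r-\frac14r^2$ with two. No larger fixed number of heads does better. Vanishing error requires $L\gg d^2$ with one head and $L\gg d$ with two.

**ReLU.** After centering and normalizing, $c_1^2=\pi/(2\pi-2)\approx0.733$ and $\lambda_1=\frac12+\frac1\pi\approx0.818$. The higher odd coefficients vanish, and $c_k^2\asymp k^{-5/2}$ for even $k$. For $j\ge1$, the limit in (10) is therefore of order $(jH)^{-3/2}$.

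## 5 Conclusion and Future Work

With a linear readout and a nondegenerate teacher, the number of softmax heads interpolates between the kernel and feature learners of [4]. The context exponent of degree $k$ is $\lceil k/H\rceil$, and at linear context length each head contributes one Hermite term.

Several questions remain. When $H\ge2$, $s\ge2$ and $L\sim\alpha d^s$, we place the softmax error only between $\Psi_{H,s}(\alpha\lambda_s)$ and $\sum_{k>(s-1)H}c_k^2$. Theorem 1 does not cover growing $H$ or $n$, nonpolynomial readouts, or memorization error on a finite task pool. Finally, our softmax constructions rely on cancellation between large values, and we do not show that gradient descent finds them.

## Appendix A. Preliminary lemmas

### A.1 Spherical harmonics

Let $z=(x,y)$ be one demonstration, and put $g=a^\top x/\sqrt d$. Then $g$ is independent of $x$. We write $\mathbb E_a$ for expectation over $z$ conditional on $a$.

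Let $P_{k,d}$ be the orthonormal polynomials of $g$. Let $D_k\sim d^k/k!$ be the dimension of the space of degree-$k$ harmonics, which increases with $k$. We use the following standard facts; see [4, Lemma 1], [9], [10, Chapter 5] and [11].

- **(F1)** The density of $g$ converges pointwise to the standard Gaussian density and is bounded by a constant multiple of it. Also, $P_{k,d}\to\mathrm{He}_k$ coefficientwise.
- **(F2)** A degree-$k$ harmonic $\phi$ satisfies $\mathbb E[\phi(a)\mid x,g]=\phi(x)P_{k,d}(g)/\sqrt{D_k}$. The same holds with $a$ and $x$ exchanged.
- **(F3)** It also satisfies $\|\phi\|_\infty\le\sqrt{D_k}\|\phi\|_2$, and $\|\phi\|_\kappa\le(\kappa-1)^{k/2}\|\phi\|_2$ for $\kappa\ge2$.
- **(F4)** Its homogeneous extension to $\mathbb R^d$ satisfies $\mathbb E|\nabla\phi(a)|^2=\frac{k(d+2k-2)}d\|\phi\|_2^2$. The partial derivatives are harmonics of degree $k-1$.

Set $\zeta_{k,d}(y)=\mathbb E[P_{k,d}(g)\mid y]$ and $\lambda_{k,d}=\mathbb E\zeta_{k,d}^2\le1$. Then $\lambda_{k,d}\to\lambda_k$. To see this, let $\varrho_d$ be the density ratio in (F1), and write
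$$\lambda_{k,d}=\mathbb E\,\frac{\mathbb E[\varrho_d(G)P_{k,d}(G)\mid\sigma_\star(G)]^2}{\mathbb E[\varrho_d(G)\mid\sigma_\star(G)]},\qquad 0/0:=0.$$
The integrand converges in probability to the one in (3). By Cauchy–Schwarz, it is dominated by $C\,\mathbb E[1+G^{2k}\mid\sigma_\star(G)]$.

For a function $f(z)$, let $f^{[k]}$ be the degree-$k$ component of $a\mapsto\mathbb E_af$. Part (i) of the next lemma restates the harmonic decomposition of [9].

**Lemma 1.** *(i) If $\mathbb Ef^2<\infty$, then*
$$D_k\|f^{[k]}\|_2^2\le\lambda_{k,d}\,\mathbb Ef^2,\qquad \sum_kD_k\|f^{[k]}\|_2^2\le\mathbb Ef^2.$$

*(ii) For every $b\ge1$ and $d\ge d_0(b)$, every $f$ with values in $[0,1]$ satisfies*
$$\mathbb P\big(|\mathbb E_af-\mathbb Ef|>d^{-1/4}(\mathbb Ef+d^{-b})\big)\le d^{-b}.$$

*Proof.* By (F2), for a degree-$k$ harmonic $\phi$,
$$\mathbb E[\phi(a)\,\mathbb E_af]=D_k^{-1/2}\,\mathbb E[f(z)\zeta_{k,d}(y)\phi(x)]. \tag{12}$$
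Let $\phi$ range over an orthonormal basis of harmonics of all degrees. Since $x$ and $y$ are independent, the functions $\zeta_{k,d}(y)\phi(x)$ are orthogonal, with squared norms $\lambda_{k,d}$. Bessel's inequality gives (i).

For (ii), put $p=\mathbb Ef+d^{-b}$ and $J=\lceil3b+1\rceil$. By (i), $\sum_{k>J}f^{[k]}$ has second moment at most $1/D_{J+1}$. It therefore exceeds $d^{-1/4}p/2$ in absolute value with probability $o(d^{-b})$.

For $1\le k\le J$, apply Hölder's inequality with exponent $8b$ to (12), and use (F3):
$$\|f^{[k]}\|_2\le C_bd^{-1/2}p^{1-1/(8b)}\le C_bd^{-3/8}p.$$
By (F3), the same bound holds in $L^{16b}$ with a larger constant. By Markov's inequality, $|\sum_{1\le k\le J}f^{[k]}|$ exceeds $d^{-1/4}p/2$ with probability $O(d^{-2b})$. ∎

### A.2 Reweighting

The next lemma lets us avoid moment assumptions on the features. It is a version, for general measures, of the leverage-score reweighting of Cohen et al. [12]. The iteration is of the kind used for robust scatter matrices [13].

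**Lemma 2.** *Let $V$ be a space of measurable functions of $z$, of dimension at most $m$. Let $A$ be a measurable set and $\beta>0$. There is a function $\omega$ with $0\le\omega\le\mathbf 1_A$ such that*
$$\mathbb E(1-\omega)\le\mathbb P(A^c)+\frac{m+1}\beta,\qquad \omega(z)f(z)^2\le\beta\,\mathbb E[\omega f^2]\quad\text{for all }z\text{ and }f\in V. \tag{13}$$

*Proof.* Let $\phi$ be a vector of functions spanning $V$. Shrink $A$ by probability at most $1/\beta$ so that $\phi$ is bounded on $A$. Put $\Sigma_0=\mathbb E[\mathbf 1_A\phi\phi^\top]$. After deleting a null set from $A$, the vector $\phi$ lies in the range of $\Sigma_0$ everywhere on $A$. We work in this range; if it is trivial, take $\omega=\mathbf 1_A$.

Define
$$\omega_i=\frac{\mathbf 1_A}{1+\phi^\top\Sigma_i^{-1}\phi/\beta},\qquad\Sigma_{i+1}=\mathbb E[\omega_i\phi\phi^\top].$$
Each $\Sigma_i$ is positive definite. Since $\Sigma_1\preceq\Sigma_0$, both sequences decrease by induction. Moreover,
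$$\mathbb E(\mathbf 1_A-\omega_i)=\frac{\operatorname{Tr}(\Sigma_i^{-1}\Sigma_{i+1})}\beta\le\frac m\beta,\qquad\omega_i\phi\phi^\top\preceq\beta\Sigma_i.$$
Let $\omega=\lim\omega_i$. Then $\Sigma_i\to\mathbb E[\omega\phi\phi^\top]$, and (13) follows. ∎

### A.3 Multiplication by a sum

For independent variables $z_\ell$, let $F=\sum_SF_S$ be the orthogonal Hoeffding decomposition of $F\in L^2$. We say that $F$ has *samplewise degree* at most $H$ if $F_S=0$ whenever $|S|>H$.

**Lemma 3.** *Let $X=\sum_\ell X_\ell(z_\ell)$, where $\mathbb EX_\ell=0$ and $|X_\ell|\le\eta$. If $F$ has samplewise degree at most $H$, then*
$$\|XF\|_2\le\big(2\sqrt{H+1}\,\|X\|_2+H\eta\big)\|F\|_2.$$

*Proof.* Let $E_\ell$ integrate out $z_\ell$, and put $\Delta_\ell=\mathrm{Id}-E_\ell$. We split $XF$ into the usual parts that raise, lower and preserve the degree:
$$XF=\sum_\ell X_\ell E_\ell F+\sum_\ell E_\ell(X_\ell\Delta_\ell F)+\sum_\ell\Delta_\ell(X_\ell\Delta_\ell F).$$

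In the first sum, the term $X_\ell F_S$ with $\ell\notin S$ lies in the component indexed by $S\cup\{\ell\}$. Each component receives at most $H+1$ terms. The norm of the sum is thus at most $\sqrt{H+1}\|X\|_2\|F\|_2$.

The second sum has norm at most $\sum_\ell\|X_\ell\|_2\|\Delta_\ell F\|_2\le\sqrt H\|X\|_2\|F\|_2$.

The $S$-component of the third sum is $\sum_{\ell\in S}\Delta_\ell(X_\ell F_S)$, of norm at most $H\eta\|F_S\|_2$. ∎

### A.4 The Gaussian problem

**Lemma 4.** *(i) Let $f$ be a polynomial of degree at most $H$ in a standard Gaussian vector $\mathbf Z$ of any dimension. For every vector $\delta$,*
$$\|f(\mathbf Z+\delta)\|_2\le e^{\sqrt H|\delta|}\|f(\mathbf Z)\|_2.$$

*(ii) The function $\Psi_{H,s}$ is continuous and nonincreasing on $[0,\infty)$.*

*(iii) Let $0\le\chi\le1$ and $\mathbb E\chi(G)=1-\eta$. Every $f\in\mathcal S_{H,s}(\gamma)$ satisfies*
$$\mathbb E[\chi(G)(\sigma_\star(G)-f)^2]\ge\Psi_{H,s}(\gamma)-C\sqrt\eta,$$
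*where $C$ depends only on $H$, $s$ and $\sigma_\star$.*

*Proof.* (i) The Hermite expansion gives $\|\delta^\top\nabla f\|_2\le\sqrt H|\delta|\|f\|_2$. Iterate this bound in Taylor's formula.

(ii) Put $U=\sqrt\gamma G^s+Z$. For every $\gamma$, the functions $G^kU^i$ with $0\le i\le H$ and $0\le k\le(s-1)(H-i)$ form a basis of $\mathcal S_{H,s}(\gamma)$. Their Gram matrix is invertible. Both this matrix and their inner products with $\sigma_\star(G)$ are continuous in $\gamma$, so $\Psi_{H,s}$ is continuous.

A smaller $\gamma$ is obtained by replacing $U$ with $\rho U+\sqrt{1-\rho^2}Z'$, where $Z'$ is an independent standard Gaussian. Averaging a predictor over $Z'$ increases neither its degree nor its error. This gives monotonicity.

(iii) Let $\Delta=\|\sigma_\star-f\|_2$. Since $f$ has degree at most $Hs$ in $(G,Z)$, Gaussian hypercontractivity gives $\|\sigma_\star-f\|_4^2\le C'(1+\Delta^2)$. By Cauchy–Schwarz, the left side of (iii) is at least $\Delta^2-C'\sqrt\eta(1+\Delta^2)$. It is also nonnegative. Since $\Psi_{H,s}(\gamma)\le\min(\Delta^2,1)$, the claim holds with $C=2C'$. ∎

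## Appendix B. Proof of Theorem 1

For each $d$, fix a query $x_0$ whose conditional error is at most $\mathcal E$. Put $e=x_0/\sqrt d$.

Fix a large integer $K$. We let $d\to\infty$ first and $K\to\infty$ last. Constants $C$ depend only on $H,n,s,\alpha,\sigma_\star$. Terms $o(1)$ and $\widetilde O(\cdot)$ may also depend on $K$, and $\widetilde O$ hides powers of $\log d$.

### Step 1: revealing the heavy demonstrations

For $L>K$, choose thresholds $\theta_h>0$ such that
$$\sum_{\ell=1}^L\mathbb P(w_{h\ell}>\theta_h)\le K\le\sum_{\ell=1}^L\mathbb P(w_{h\ell}\ge\theta_h). \tag{14}$$
Let $V_\ell$ be spanned by the monomials of degree at most $H$ in $\varphi_\ell$, together with the functions $\sqrt{w_{h\ell}}$. Its dimension is at most $m=\binom{n+H}H+H$.

Apply Lemma 2 with $A=\{w_{h\ell}\le\theta_h\text{ for all }h\}$ and $\beta=(m+1)L$, and call the result $\omega_\ell$. If $\mathbb E\omega_\ell<1/2$, replace $\omega_\ell$ by zero. Call the other positions *active*. Writing $\pi_\ell=\mathbb E\omega_\ell$, we have
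$$\sum_\ell(1-\pi_\ell)\le2(HK+1)\le4HK. \tag{15}$$

Independently declare each demonstration *hidden* with probability $\omega_\ell(z_\ell)$, and *revealed* otherwise. Let $I$ be the set of revealed positions, and put
$$\mathcal R=\big(I,(x_\ell,g_\ell)_{\ell\in I}\big).$$
Given $(a,\mathcal R)$, the hidden demonstrations are independent with laws $\nu_{\ell,a}$. We compare these with task-independent laws $\nu_\ell$:
$$\nu_{\ell,a}(f)=\frac{\mathbb E_a[\omega_\ell f]}{\mathbb E_a\omega_\ell},\qquad\nu_\ell(f)=\frac{\mathbb E[\omega_\ell f]}{\pi_\ell}.$$
We write $\|\cdot\|_*$ for the $L^2$ norm conditional on $(a,\mathcal R)$.

For active $\ell$, choose a vector $\psi_\ell$ such that $(1,\psi_\ell)$ is an orthonormal basis of $V_\ell$ in $L^2(\nu_\ell)$. By (13), an element of $V_\ell$ of norm zero vanishes wherever $\omega_\ell>0$. Expansions in this basis are therefore valid on hidden demonstrations for every task.

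Call $a$ *regular* if, for all active $\ell$ and all $f\in V_\ell$,
$$\sum_{\ell'}|\mathbb E_a\omega_{\ell'}-\pi_{\ell'}|\le d^{-1/5},\qquad|\nu_{\ell,a}(f^2)-\nu_\ell(f^2)|\le d^{-1/5}\nu_\ell(f^2). \tag{16}$$
We claim that
$$\mathbb P(a\text{ is not regular})=O(d^{-b})\quad\text{for every fixed }b. \tag{17}$$

The first condition in (16) follows from (15) and Lemma 1(ii) applied to $1-\omega_\ell$. For the second, apply Lemma 1(ii) to $\omega_\ell f^2/(\beta\mathbb E[\omega_\ell f^2])$. This function takes values in $[0,1]$ and has mean $1/\beta\ge d^{-s-1}$. Hence $\mathbb E_a[\omega_\ell f^2]$ equals $\mathbb E[\omega_\ell f^2]$ up to relative error $2d^{-1/4}$.

Use this for each basis element, including $1$, and for each sum of two basis elements. Polarization then gives (16), because $m$ is fixed. A union bound over $O(L)$ functions proves (17).

### Step 2: removing the denominators

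Define the $\mathcal R$-measurable numbers
$$\overline B_h=w_{h0}+\sum_{\ell\in I}w_{h\ell}(z_\ell)+\sum_{\ell\notin I}\nu_\ell(w_{h\ell}).$$
Since $\sqrt{w_{h\ell}}\in V_\ell$, every regular task satisfies
$$\big|\mathbb E[B_h\mid a,\mathcal R]-\overline B_h\big|\le d^{-1/5}\,\overline B_h. \tag{18}$$

Let $\mathcal G_1$ be the event that $a$ is regular and $\overline B_h\ge\sqrt K\theta_h$ for all $h$. To bound its probability, let $M_h$ count the positions with $w_{h\ell}(z_\ell)\ge\theta_h$. Given $a$, this is a sum of independent indicators. By (14) and Lemma 1(ii), its conditional mean is at least $3K/4$ with probability $1-o(1)$. Since $B_h\ge M_h\theta_h$, Chebyshev's inequality gives
$$\mathbb P(B_h<K\theta_h/2)\le12/K+o(1).$$
If $a$ is regular and $\overline B_h<\sqrt K\theta_h$, then (18) and Markov's inequality give $\mathbb P(B_h\ge K\theta_h/2\mid a,\mathcal R)\le4/\sqrt K$. Therefore
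$$\mathbb P(\mathcal G_1^c)\le CK^{-1/2}+o(1).$$

Now condition on $(a,\mathcal R)\in\mathcal G_1$. The hidden summands of $B_h/\overline B_h$ lie in $[0,K^{-1/2}]$, and their total variance is at most $2K^{-1/2}$. By Lemma 3 and (18), for large $d$,
$$\|(B_h/\overline B_h-1)F\|_*\le CK^{-1/4}\|F\|_* \tag{19}$$
for every $F$ of samplewise degree at most $H$.

Put
$$Q=\prod_h\frac{B_h}{\overline B_h},\qquad Y=Q\,\widehat y=\frac N{\prod_h\overline B_h}.$$
Applying (19) to the partial products gives $\|Q-1\|_*\le CK^{-1/4}$.

Next take $F=Y-y_0Q=Q(\widehat y-y_0)$. It has samplewise degree at most $H$, and $\|F\|_*<\infty$ by (13). Let $\Omega$ be the event that $B_h/\overline B_h\le1+K^{-1/8}$ for all $h$. By (19), and because $Q>0$,
$$\|F\mathbf 1_{\Omega^c}\|_*\le CK^{-1/8}\|F\|_*,\qquad\|F\mathbf 1_\Omega\|_*\le(1+K^{-1/8})^H\|\widehat y-y_0\|_*.$$
For large $K$, these imply $\|F\|_*\le(1+CK^{-1/8})\|\widehat y-y_0\|_*$. Since $Y-y_0=F+y_0(Q-1)$, we obtain
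$$\|Y-y_0\|_*\le(1+CK^{-1/8})\|\widehat y-y_0\|_*+CK^{-1/4}|y_0|. \tag{20}$$

### Step 3: passing to Gaussian features

Each monomial of $N$ involves at most $H$ hidden positions, with one factor from $V_\ell$ at each. Thus $Y=p((\psi_\ell(z_\ell))_{\ell\notin I})$ for a polynomial $p$ with $\mathcal R$-measurable coefficients. It has degree at most $H$ and is affine in each block. We regard $p$ as a function of all active blocks that ignores the revealed ones.

Let $\mu_\ell(a)=\nu_{\ell,a}(\psi_\ell)$, and let $\mu(a)$ concatenate these vectors over the active positions. For regular $a$, (16) gives
$$|\mu_\ell(a)|\le d^{-1/5},\qquad\Sigma_\ell:=\operatorname{Cov}_{\nu_{\ell,a}}(\psi_\ell)\succeq(1-d^{-1/5})\,\mathrm{Id}.$$
Expand $p-y_0$ around $\mu(a)$, with coefficient tensors $p_S$ indexed by sets $S$ of at most $H$ hidden blocks. By independence, on $\mathcal G_1$,
$$\begin{aligned}\|Y-y_0\|_*^2&=\sum_S\Big\langle p_S,\Big(\bigotimes_{\ell\in S}\Sigma_\ell\Big)p_S\Big\rangle\ge(1-d^{-1/5})^H\sum_S|p_S|^2\\&=(1-d^{-1/5})^H\,\mathbb E_{\mathbf Z}\big(p(\mu(a)+\mathbf Z)-y_0\big)^2,\end{aligned} \tag{21}$$
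where $\mathbf Z$ is a standard Gaussian vector.

### Step 4: harmonic expansion of the mean

Put $\widetilde\mu_\ell(a)=\mathbb E_a[\omega_\ell\psi_\ell]/\pi_\ell$. Since $\widetilde\mu_\ell=\mu_\ell\,\mathbb E_a\omega_\ell/\pi_\ell$, regular tasks satisfy $|\widetilde\mu-\mu|\le2d^{-2/5}$.

Let $\mu^{[k]}$ be the degree-$k$ component of $\widetilde\mu$, extended homogeneously to $\mathbb R^d$. The component of degree zero vanishes. For every unit vector $v$,
$$\mathbb E(\omega_\ell v^\top\psi_\ell/\pi_\ell)^2\le1/\pi_\ell\le2.$$
Lemma 1(i) and (F4) therefore give, for $0\le i\le k\le s$,
$$\mathbb E\Big|\sum_{k'>s}\mu^{[k']}(a)\Big|^2\le\frac{2mL}{D_{s+1}}\le\frac Cd,\qquad\mathbb E|\nabla^i\mu^{[k]}(a)|^2\le Cd^{s-k}.$$
Here tensors carry the Euclidean norm. Hence there is an event $\mathcal G_2$, depending only on $a$ and of probability $1-o(1)$, on which
$$\Big|\mu(a)-\sum_{k=1}^s\mu^{[k]}(a)\Big|\le d^{-1/4},\qquad|\nabla^i\mu^{[k]}(a)|\le d^{(s-k)/2}\log d. \tag{22}$$

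For the top degree we need a sharp constant. Lemma 1(i) and the supremum bound in (F3), applied for each $v$, give $|\mu_\ell^{[s]}|^2\le\lambda_{s,d}/\pi_\ell$ everywhere on $\mathbb S^{d-1}(\sqrt d)$. Also $1/\pi_\ell\le1+2(1-\pi_\ell)$. By homogeneity and (15),
$$\sup_{|e'|=1}|\mu^{[s]}(e')|^2\le\lambda_{s,d}\,\frac{L+8HK}{d^s}\le\alpha\lambda_s+o(1). \tag{23}$$

### Step 5: reduction to one coordinate

Let $W$ be the span of the revealed inputs, and let a subscript $W$ denote projection onto it. Consider the $\mathcal R$-measurable event
$$\mathcal A=\big\{|I|\le K^2,\quad|a_W|\le2K\log d,\quad|e_W|\le2K\log d/\sqrt d\big\}.$$
By (F1), with probability $1-o(1)$, all $|g_\ell|$ and all $|x_\ell^\top x_{\ell'}|/\sqrt d$ with $0\le\ell<\ell'\le L$ are at most $\log d$. If also $|I|\le K^2$, the normalized revealed inputs have Gram matrix $\mathrm{Id}+o(1)$, and $\mathcal A$ holds. By (15), $\mathbb P(\mathcal A^c)\le4H/K+o(1)$.

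On $\mathcal A$, put $e'=(e-e_W)/|e-e_W|$ and $R^2=d-|a_W|^2$. Decompose
$$a=a_W+te'+\varsigma Ru,\qquad\varsigma=\sqrt{1-t^2/R^2},$$
where $u$ is a unit vector orthogonal to $W$ and $e'$. Then
$$g_0=e^\top a_W+|e-e_W|\,t. \tag{24}$$
The intercept is $o(1)$ and the slope is $1-o(1)$, uniformly on $\mathcal A$.

Define
$$\mathcal R'=(\mathcal R,u),\qquad\mathcal G=\mathcal G_1\cap\mathcal G_2\cap\mathcal A\cap\{|g_0|\le\log d\},$$
setting $u=0$ outside $\mathcal A$. The event $\mathcal G$ depends only on $(a,\mathcal R)$, and $\mathbb P(\mathcal G^c)\le CK^{-1/2}+o(1)$.

On $\mathcal G$, we have $|a-Ru|=\widetilde O(1)$. Taylor's formula around $a$ and (22) give $|\nabla^i\mu^{[k]}(Ru)|=\widetilde O(d^{(s-k)/2})$. Expanding around $\varsigma Ru$ and using homogeneity,
$$\mu^{[k]}(a)=\sum_{i=0}^k\frac{\varsigma^{k-i}}{i!}\,\nabla^i\mu^{[k]}(Ru)\big[(a_W+te')^{\otimes i}\big].$$

The term $i=k$ equals $\mu^{[k]}(a_W+te')$, which has degree at most $k$ in $t$. In each term with $i<k$, replace $\varsigma^{k-i}$ by its Taylor polynomial of degree $s-k$ in $t/R$. The resulting term has degree at most $i+s-k\le s-1$ in $t$. The error is
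$$\widetilde O\big(d^{(s-k)/2}\,d^{-(s-k+1)/2}\big)=\widetilde O(d^{-1/2}).$$

After summing over $k\le s$, the coefficient of $t^s$ is exactly $\mu^{[s]}(e')$. By (22)–(24), there are $\mathcal R'$-measurable vectors $\xi_0,\dots,\xi_s$, set to zero outside $\mathcal A$, such that
$$\Big|\mu(a)-\sum_{i=0}^s\xi_ig_0^i\Big|=o(1)\ \text{ uniformly on }\mathcal G,\qquad|\xi_s|^2\le\alpha\lambda_s+o(1). \tag{25}$$

By Lemma 4(i), we may replace $\mu(a)$ by this polynomial in (21), at the cost of a factor $1+o(1)$. Next average $p$ over the part of $\mathbf Z$ orthogonal to $\xi_s$. By Jensen's inequality, this does not increase the error.

What remains is a function $f_{\mathcal R'}(g_0,Z)$ of $g_0$ and one Gaussian variable. It is a polynomial of degree at most $H$ in $g_0,\dots,g_0^{s-1}$ and $|\xi_s|g_0^s+Z$, with $\mathcal R'$-measurable coefficients. Combining this with (20) and (21), we find that on $\mathcal G$, for large $d$,
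$$\big(\mathbb E_Z(f_{\mathcal R'}(g_0,Z)-y_0)^2\big)^{1/2}\le(1+CK^{-1/8})\|\widehat y-y_0\|_*+CK^{-1/4}|y_0|. \tag{26}$$

### Step 6: the revealed data leave $g_0$ nearly Gaussian

Fix a set $J$ of at most $K^2$ positions. Let $\tau_J$ be the law of $a$ given $(x_\ell,g_\ell)_{\ell\in J}$. It is uniform on the subsphere cut out by these linear constraints. By (17),
$$\mathbb E\sum_{|J|\le K^2}\tau_J(a\text{ is not regular})\le(L+1)^{K^2}\,\mathbb P(a\text{ is not regular})=o(1). \tag{27}$$

Given $a$ and $(x_\ell,g_\ell)_{\ell\in J}$, the probability that $I=J$ is
$$\prod_{\ell\in J}(1-\omega_\ell(z_\ell))\prod_{\ell\notin J}\mathbb E_a\omega_\ell.$$
The first product is determined by $(x_\ell,g_\ell)_{\ell\in J}$. By Bayes' rule, the law of $a$ given $\mathcal R$ has a density with respect to $\tau_I$ proportional to $\prod_{\ell\notin I}(\mathbb E_a\omega_\ell/\pi_\ell)$.

This product is at most $e^{8HK}$ by (15). It equals $1+o(1)$ for regular tasks by (16). So by (27), on $\mathcal A$, the expected total variation distance between this law and $\tau_I$ is $o(1)$.

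Under $\tau_I$, the variables $t$ and $u$ are independent. Moreover, $t$ is one coordinate of a uniform point on a sphere of radius $R$ in dimension $d-|I|$. By (F1), (24) and Scheffé's lemma, the law of $g_0$ under $\tau_I$ tends to $\mathcal N(0,1)$ in total variation, uniformly on $\mathcal A$. It follows that
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\,\mathrm{TV}\big(\operatorname{Law}(g_0\mid\mathcal R'),\mathcal N(0,1)\big)\Big]=o(1). \tag{28}$$

### Step 7: conclusion

Consider the measure $\mathbb P(\{g_0\in\cdot\}\cap\mathcal G\mid\mathcal R')$. Take the density of its absolutely continuous part with respect to $\mathcal N(0,1)$, and let $\chi$ be the minimum of this density and $1$. By (28), the quantity $\eta=1-\mathbb E_G\chi(G)$ satisfies $\mathbb E\eta\le CK^{-1/2}+o(1)$.

Apply Lemma 4(iii) conditionally on $\mathcal R'$, followed by Lemma 4(ii) and (25):
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbb E_Z(f_{\mathcal R'}(g_0,Z)-y_0)^2\big]\ge\Psi_{H,s}(\alpha\lambda_s)-CK^{-1/4}-o(1).$$
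By (26) and Minkowski's inequality, the left side is at most
$$\big((1+CK^{-1/8})\sqrt{\mathcal E}+CK^{-1/4}\big)^2.$$
Letting $d\to\infty$ and then $K\to\infty$ proves Theorem 1. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 3

### C.1 Linear-attention statistics

When $\lambda_k>0$, define for large $d$
$$U_k=\frac{\sqrt{D_k}}{L\lambda_{k,d}}\sum_{\ell=1}^L\zeta_{k,d}(y_\ell)\,P_{k,d}(x_0^\top x_\ell/\sqrt d).$$
Up to scale, this is the degree-$k$ statistic of the kernel learner in [4], with the label transformation of [8, 9].

Given $(a,x_0)$, the joint law of these statistics depends only on $g_0$. By (F2), the conditional mean of $U_k$ is $P_{k,d}(g_0)$. By Hölder's inequality and (F3), every conditional moment of a summand is bounded uniformly in $d$ and $g_0$. Rosenthal's inequality then gives, for each $\kappa\ge2$,
$$\mathbb E\big[|U_k-P_{k,d}(g_0)|^\kappa\mid g_0\big]\le C_\kappa(D_k/L)^{\kappa/2}. \tag{29}$$
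Thus, at fixed $g_0$, we have $U_k\to\mathrm{He}_k(g_0)$ whenever $L\gg d^k$.

Suppose now that $L/d^s\to\alpha\in(0,\infty)$. Expand $P_{s,d}^2$ in $P_{0,d},\dots,P_{2s,d}$. The coefficients are bounded, and the constant term is $1$. By (F2), at fixed $g_0$, a summand of $U_s$ has variance $\lambda_{s,d}+O(d^{-1/2})$. Lyapunov's central limit theorem gives
$$U_s\Longrightarrow\mathrm{He}_s(g_0)+Z/\sqrt{s!\,\alpha\lambda_s}.$$

In both regimes, (29) gives convergence of all conditional moments and bounds them by polynomials in $|g_0|$. By (F1) and dominated convergence, the error of any fixed polynomial in these statistics converges to the error of the same polynomial in their Gaussian limits.

The limit of $(U_1,\dots,U_s)$ is an invertible affine image of $(G,\dots,G^{s-1},\sqrt{\alpha\lambda_s}G^s+Z)$. Choosing the minimizer in (8) proves the first assertion of Theorem 2(a).

### C.2 Polynomials from softmax normalization

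Let $\Phi_H(T_1,\dots,T_H)$ be the coefficient of $t^H$ in the power series $(1-\sum_{i=1}^Ht^iT_i)^{-1}$. The next lemma is a finite-difference relative of the construction in [7].

**Lemma 5.** *Fix $d$ and $L$. Let $T_i=\frac1L\sum_{\ell=1}^Lf_i(x_0,z_\ell)$ with bounded $f_i$, and let $c\in\mathbb R$. Then $c\,\Phi_H(T_1,\dots,T_H)$ is a uniform limit of softmax learners with $H$ heads.*

*Proof.* We build a head for each real $t$. Give the query token score $\log L$ and value $2$. Give each demonstration value $0$. Let its score be the degree-$H$ Taylor polynomial in $t$ of $\log(1-2\sum_it^if_i(x_0,z_\ell))$.

Uniformly over prompts, the output of this head as $t\to0$ is
$$A(t)=\Big(1-\sum_it^iT_i\Big)^{-1}+O(t^{H+1}).$$
Consequently,
$$\frac c{H!\,\varepsilon^H}\sum_{h=0}^H(-1)^{H-h}\binom HhA(h\varepsilon)=c\,\Phi_H(T_1,\dots,T_H)+O(\varepsilon).$$
The terms $h=1,\dots,H$ are heads with rescaled values. The term $h=0$ is a constant, since $A(0)=1$. We add it to all the values of one head. ∎

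In our applications, each $f_i$ is a finite sum of products of a function of $x_0$ and a function of $z_\ell$. The same is then true of the scores. They are therefore dot products of finite-dimensional embeddings, with one extra coordinate marking the query token. The values depend only on that coordinate.

The proof of the last lemma begins with the classical approximate root of a polynomial.

**Lemma 6.** *Every monic real polynomial $q$ of degree $jH$, with $j\ge1$, equals $\Phi_H(u_1,\dots,u_H)$ for some real polynomials $u_i$ of degree at most $j$.*

*Proof.* The polynomial $\Phi_H(u_1,\dots,u_H)$ is the sum of the products $u_{i_1}\cdots u_{i_b}$ over all compositions $i_1+\dots+i_b=H$. We choose $u_1,u_2,\dots$ in turn so that
$$q_i=q-\Phi_H(u_1,\dots,u_i,0,\dots,0)\quad\text{has degree at most }j(H-i).$$

For $i=1$, choose a monic $u_1$ of degree $j$ such that $u_1^H$ matches the top $j+1$ coefficients of $q$. These equations are triangular, so they have a solution. If $H=1$, we are done.

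For $i\ge2$, let $u_i$ be the quotient of $q_{i-1}$ on division by $(H-i+1)u_1^{H-i}$. It has degree at most $j$, and the remainder has degree below $j(H-i)$. The new terms of $\Phi_H$ are $(H-i+1)u_iu_1^{H-i}$ and products of at most $H-i$ factors. This proves the bound on $q_i$.

At $i=H$, the only new term is $u_H=q_{H-1}$. Hence $q_H=0$. ∎

### C.3 Completion of the proof of Theorem 2

For (b), take a polynomial $q$ of degree exactly $jH$. By Lemma 6, $q=c\,\Phi_H(u_1,\dots,u_H)$ for some constant $c$. Write $u_i=\sum_{k=0}^jb_{ik}\mathrm{He}_k$, and put $T_i=b_{i0}+\sum_{k=1}^jb_{ik}U_k$.

By Section C.1, the error of $c\,\Phi_H(T_1,\dots,T_H)$ tends to $\mathbb E(\sigma_\star(G)-q(G))^2$. By Lemma 5, softmax learners reach the same limit. The infimum over $q$ is $\sum_{k>jH}c_k^2$.

For (a) with $s=1$, Lemma 5 and Lemma 6 with $j=1$ give every polynomial in $U_1$ of degree exactly $H$. Polynomials of lower degree are limits of these. For $H=1$, we have $\Phi_1(T_1)=T_1$, so Lemma 5 gives every affine function of $U_1,\dots,U_s$. In both cases, softmax learners approximate the learner of Section C.1 uniformly. ∎

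### C.4 Proof of Corollary 3

We evaluate (8) in three cases.

For $s=1$, the standard Gaussian $T=(\sqrt\gamma G+Z)/\sqrt{1+\gamma}$ has squared correlation $\gamma/(1+\gamma)$ with $G$. Projecting onto $\mathrm{He}_0(T),\dots,\mathrm{He}_H(T)$ and using Mehler's formula gives
$$\Psi_{H,1}(\gamma)=1-\sum_{k=1}^Hc_k^2\Big(\frac\gamma{1+\gamma}\Big)^k.$$

For $\gamma=0$, averaging over $Z$ leaves the polynomials in $G$ of degree at most $(s-1)H$. Hence $\Psi_{H,j+1}(0)=\sum_{k>jH}c_k^2$.

For $H=1$, an orthogonal basis consists of $\mathrm{He}_0(G),\dots,\mathrm{He}_{s-1}(G)$ and $\sqrt{s!\gamma}\,\mathrm{He}_s(G)+Z$. Hence
$$\Psi_{1,s}(\gamma)=\frac{c_s^2}{1+s!\gamma}+\sum_{k>s}c_k^2.$$

Theorems 1 and 2 now give (i)–(iii).

For (iv), put $s=\lceil k/H\rceil$. Sufficiency follows from Theorem 2(b) with $j=s$. For necessity, suppose that $L/d^s$ is bounded along a subsequence. By the basis in Lemma 4(ii), an element of $\mathcal S_{H,s}(\gamma)$ that does not depend on $Z$ has degree at most $(s-1)H<k$ in $G$. Thus $\Psi_{H,s}(\gamma)>0$ for every finite $\gamma$. By Theorem 1, the error stays bounded away from zero along the subsequence. ∎
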